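# Iteration Complexity Bounds for Certified Adaptation of Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations it takes to replace one Gaussian policy by another when every intermediate policy is a single Gaussian that must be certified, from black-box rollouts, before it is executed. Halving a covariance in $d$ dimensions takes at least $\sqrt d$ iterations, up to logarithms in $d$ and the batch size, under the Rényi certificate of iterative stochastic policy optimization. The same holds for any schedule fixed in advance and any method limited to diagonal covariances. We show that a randomized schedule needs only $O(\log d)$. More generally, for fixed risk and failure levels of at most 1% and batch sizes above a constant, we find the optimal iteration count for every pair of nonsingular Gaussians, up to constant factors. Here safety is required on all systems and arrival on collision-free ones. A second schedule keeps the exponential gain for any bounded cost, provided a specified route between the policies stays a fixed margin below the cost threshold.

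## 1 Introduction

We consider stochastic policies $\pi$, i.e. distributions over decision variables $\xi\in\mathbb R^d$, with expected cost

$$\mathcal J(\pi)=\mathbb E_{\xi\sim\pi,\ \tau\sim p(\cdot|\xi)}[J(\tau)],\tag{1}$$

where the system response $\tau$ can only be sampled and $0\le J\le1$. Kobilarov [1] executes $M$ rollouts of a Gaussian policy per iteration and predicts the cost of the next policy $\pi$ through the upper confidence bound

$$\widehat{\mathcal J}_\alpha(\pi)+\frac{\alpha}{2|I|}\sum_{i\in I}e^{D_2(\pi\|\pi_i)}+\frac{\log(1/\delta)}{\alpha|I|M}.\tag{2}$$

Here $I$ is a window of earlier iterations, $\alpha>0$, $\widehat{\mathcal J}_\alpha\ge0$ is an importance-weighted estimate, and $D_2$ is the Rényi divergence.

Such a bound lets a robot check a policy before trying it. Suppose that a check is compulsory: with probability $1-\delta$, no newly executed policy may have collision probability above $\epsilon$. A planner supplies a target $\pi^*$, and any valid certificate may be used. *How many iterations does it take to get there?*

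Divergence bounds suggest that consecutive policies must overlap, which makes progress slow in high dimension. We show that overlap is unnecessary. For fixed $\epsilon,\delta\le0.01$ and $M\ge M_0(\epsilon,\delta)$, the least number of iterations in which a safe procedure arrives on collision-free systems is

$$L^*\asymp 1+\frac{\log(1+W)}{\log\log M}+\frac{\log(1/\sigma)}{\log M}.\tag{3}$$

The constants depend only on $\epsilon$ and $\delta$. The quantity $W$ is the Wasserstein distance to the target and $\sigma$ is the target's smallest standard deviation, capped at one, both in units of the initial policy. Section 5 gives a slightly slower schedule for general bounded costs under a margin condition.

**Approach.** We select the intermediate Gaussians at random. Two consecutive selections may be almost mutually singular while their *averages*, which are mixtures, overlap well. Since the system is fixed before the selection, the cost of a random Gaussian can be controlled through the cost of its average. The lower bounds place an obstacle where the rollouts have not yet been.

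**Certified updates and annealing.** Importance-weighted certificates also underlie [2, 3, 4, 5], and the sample size of a single importance sampling step is studied in [6]. Conformal policy control [7] interpolates towards a target by clipping likelihood ratios, which leaves the Gaussian family. Chains of overlapping distributions are central to annealing, where schedules of about $\sqrt d$ phases are classical [8] and are still being refined [9].

Widening a Gaussian in order to translate it quickly is known from annealing paths [10, 11]. We also borrow displacement interpolation [12], and the reduction to one-dimensional "needles" is in the spirit of localization [13]. To our knowledge, the rate (3) and the exponential gain from randomizing a covariance schedule are new.

## 2 Certified Policy Adaptation

Let $\pi_0$ and $\pi^*$ be nonsingular Gaussians. A procedure has the following form.

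> Certified Policy Adaptation
>
> 0. Set $i=0$.
> 1. Execute $M$ independent rollouts of $\pi_i$.
> 2. Using all data so far, and possibly random numbers, either halt or *release* a Gaussian $\pi_{i+1}$, which may be singular.
> 3. If $\pi_{i+1}=\pi^*$, the procedure has *arrived*. Otherwise increase $i$ and return to Step 1.

The procedure is *safe* if, for every system,

$$\mathbb P\big(\text{some released policy has }\mathcal J>\epsilon\big)\le\delta .$$

The probability is over both the rollouts and the procedure's random numbers.

The restriction to single Gaussians, as in the experiments of [1], matters. If mixtures were allowed, then for large $M$ the one intermediate policy $(1-\epsilon/2)\pi_0+(\epsilon/2)\pi^*$ would suffice on a collision-free system.

**Cost functions.** In §3 and §4, $J$ is a collision indicator and $\epsilon,\delta\in(0,0.01]$. We define $L^*\ge1$ as the least $L$ for which some safe procedure arrives within $L$ iterations, with probability at least $1/2$, on every collision-free system. Section 5 allows any $J\in[0,1]$. We write $q(\xi)=\mathbb E[J|\xi]$, so that $\mathcal J(\pi)=\int q\,d\pi$ and $|\mathcal J(\pi)-\mathcal J(\pi')|\le\mathrm{TV}(\pi,\pi')$.

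**Coordinates.** After an affine change of variables, $\pi_0=\mathcal N(0,I)$ and $\pi^*=\mathcal N(\mu,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_j^2)$. Set

$$W^2=\|\mu\|^2+\sum_j(\sigma_j-1)^2,\qquad \sigma=\min\{1,\sigma_1,\dots,\sigma_d\}.$$

We will often use the inequality

$$\mathrm{TV}\big(\mathcal N(m,\mathrm{diag}((1+h_j)^2)),\ \mathcal N(0,I)\big)\le2\sqrt{\|m\|^2+\|h\|^2}.\tag{4}$$

It is trivial when the square root exceeds $1/2$. Otherwise $h_j-\log(1+h_j)\le h_j^2$, so the KL divergence is at most $\frac32(\|m\|^2+\|h\|^2)$, and Pinsker's inequality applies.

**Hidden obstacles.** Run a safe procedure on a collision-free system. For a fixed Borel set $A$, let $E_A$ be the event that it releases a policy with $\pi(A)>\epsilon$ before any rollout has had $\xi\in A$. Then

$$\mathbb P(E_A)\le\delta.\tag{5}$$

To see this, alter the system so that every $\xi\in A$ collides, leaving other responses unchanged. The two runs can be coupled to agree until the first rollout in $A$. On the altered system, $E_A$ is a safety failure.

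## 3 A Specific Case: Fixed Schedules and Rényi Certificates

We begin with the two most direct ways of reaching a target.

**Proposition 1.** *Consider a sequence $\pi_1,\dots,\pi_L=\pi^*$ such that either*

*(a) it is fixed in advance, and a safe procedure releases it with probability at least $1/2$ on a collision-free system; or*

*(b) it is chosen in any manner, and each $\pi_i$ makes (2) at most $\epsilon$ for some $\alpha$ and some window of earlier iterations.*

*Then $\|\log\Sigma\|_F\le4L\log(12LM)$.*

*Proof.* Let $p_i$ be the densities with respect to a common dominating measure, and put $B_{il}=\int\sqrt{p_ip_l}$. We claim that each $i\ge1$ has an $l<i$ with

$$B_{il}\ge1/(8LM).\tag{6}$$

In case (a), suppose not, and let $A=\{p_i>p_l\text{ for all }l<i\}$. Then $\pi_i(A^c)\le\sum_{l<i}B_{il}\le1/8$. Also $\pi_l(A)\le B_{il}$, so the earlier scheduled rollouts meet $A$ with probability at most $1/8$. Thus $\mathbb P(E_A)\ge3/8$, contradicting (5).

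In case (b), the arithmetic-geometric mean inequality applied to the last two terms of (2) gives an $l$ with $e^{D_2(\pi_i\|\pi_l)}\le LM$. Rényi divergences increase with their order, so $B_{il}=e^{-D_{1/2}/2}\ge(LM)^{-1/2}$.

By (6) and induction, every $\pi_i$ has a nonsingular covariance $\Sigma_i$. Let $e^{\ell_j}$ be the eigenvalues of $\Sigma_l^{-1}\Sigma_i$. The Gaussian formula for $B_{il}$ gives

$$B_{il}^{-2}\ge\prod_j\cosh(\ell_j/2)\ge\cosh(\|\ell\|/2)\ge\tfrac12e^{\|\ell\|/2}.$$

The middle step holds because $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at zero. Hence $\|\ell\|\le4\log(12LM)$.

The quantity $\|\ell\|$ is the affine-invariant metric between $\Sigma_l$ and $\Sigma_i$ [14, Ch. 6]. Following at most $L$ such links from $\Sigma$ back to $I$ proves the result. □

**A simple example.** Let $\pi^*=\mathcal N(0,I/2)$, a step of the kind needed whenever a search distribution contracts around an optimum. Here $\|\log\Sigma\|_F=\sqrt d\log2$, so both methods need $\Omega(\sqrt d/\log(2dM))$ iterations. The optimal count (3) is of order $1+\log d/\log\log M$.

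## 4 Matching Bounds for Certified Adaptation

### 4.1 A randomized schedule

Define the lines

$$T_t(x)=x+t\big(\mu+(\Sigma^{1/2}-I)x\big),\qquad t\in\mathbb R,$$

and let $\rho_t$ be the law of $T_t(x)$ for $x\sim\pi_0$. Then $\rho_0=\pi_0$ and $\rho_1=\pi^*$. Standardizing by either endpoint and applying (4) gives, for all real $t$,

$$\mathrm{TV}(\rho_t,\pi_0)\le2W|t|,\qquad \mathrm{TV}(\rho_t,\pi^*)\le2W|t-1|/\sigma.\tag{7}$$

A conventional schedule would fix $t$ and randomize $x$ in each rollout. We fix $x$ and randomize $t$. For a scalar Gaussian $\gamma$, the *needle* $\pi_{x,\gamma}$ is the law of $T_t(x)$ with $t\sim\gamma$. It is a Gaussian policy, and by Fubini's theorem

$$\mathbb E_{x\sim\pi_0}\,\mathcal J(\pi_{x,\gamma})=\int\mathcal J(\rho_t)\,\gamma(dt).\tag{8}$$

The schedule uses the constants

$$k=\Big\lceil\frac2\epsilon\log\frac4\delta\Big\rceil,\qquad \eta=\frac{\log(4k/\delta)}M,\qquad K=\frac\epsilon{2\eta},$$

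$$\kappa=\sqrt{\frac{\log K}{\log(2/\epsilon)}},\qquad a=\frac{\epsilon\delta}{16k(1+W)},\qquad b=\frac{\epsilon\sigma}{4(1+W)}.$$

Let $M_0(\epsilon,\delta)$ be the least $M$ with $K\ge\max\{(2/\epsilon)^4,4k/\delta\}$. It is polynomially bounded in $1/\epsilon$ and $1/\delta$.

**Proposition 2.** *For $M\ge M_0$ there is a safe procedure that arrives with probability one on every collision-free system, in at most*

$$1+k\left(4+\frac{\log(1/a)}{\log\kappa}+\frac{2\log(1/b)}{\log K}\right)\tag{9}$$

*iterations. In particular, the upper bound in (3) holds.*

*Proof.* Form scalar Gaussians $\gamma_1,\dots,\gamma_n$ in three stages:

- Widen from $\mathcal N(0,a^2)$ to $\mathcal N(0,1)$, multiplying the standard deviation by at most $\kappa$ per step.
- Shift to $\mathcal N(1,1)$.
- Narrow to $\mathcal N(1,b^2)$, dividing the standard deviation by at most $\sqrt K$ per step.

This can be done with $n$ at most the bracket in (9).

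We first show that every measurable $f:\mathbb R\to[0,1]$ satisfies

$$\int f\,d\gamma_{i+1}\le K\int f\,d\gamma_i+\epsilon/2.\tag{10}$$

Write $\gamma_i=\mathcal N(m,s^2)$, $\gamma_{i+1}=\mathcal N(m',s'^2)$ and $z=\sqrt{2\log(2/\epsilon)}$. The set $|t-m'|>zs'$ has $\gamma_{i+1}$-mass at most $e^{-z^2/2}=\epsilon/2$. Outside this set,

$$\frac{d\gamma_{i+1}}{d\gamma_i}(t)\le\frac s{s'}\exp\frac{(|m'-m|+zs')^2}{2s^2}.$$

In the three stages the right side is at most $e^{z^2\kappa^2/2}=K$, $\ e^{2z^2}=(2/\epsilon)^4\le K$, and $\sqrt K\cdot2/\epsilon\le K$, respectively. This proves (10).

The procedure executes $\pi_0$ and draws independent $x_1,\dots,x_k\sim\pi_0$. For each $x_r$ in turn, it releases and executes $\pi_{x_r,\gamma_1},\dots,\pi_{x_r,\gamma_n}$. It then releases $\pi^*$. It halts as soon as a batch contains a collision. On a collision-free system it therefore arrives in $1+kn$ iterations.

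To prove safety, fix a system and generate all batches as if the procedure never halted. Call a batch *clean* if it has no collision. Consider four events.

*(i) $\mathcal J(\pi_0)>\eta$ and the initial batch is clean.* This has probability at most $e^{-\eta M}\le\delta/4$.

*(ii) $\mathcal J(\pi_0)\le\eta$ and $\mathcal J(\pi_{x_r,\gamma_1})>\epsilon$ for some $r$.* By (7) and (8), each of these costs has mean at most $\eta+2Wa<\epsilon\delta/(4k)$. Markov's inequality and a union bound give probability at most $\delta/4$.

*(iii) For some $r$, the first needle along $x_r$ with cost above $\eta$ has a clean batch.* That needle, if it exists, is determined by $x_r$. The probability is therefore at most $ke^{-\eta M}=\delta/4$.

*(iv) $\mathcal J(\pi^*)>\epsilon$ and the batches of all $k$ needles $\pi_{x_r,\gamma_n}$ are clean.* The first rollouts of these batches are independent. By (7) and (8), each collides with probability at least $\epsilon-2Wb/\sigma>\epsilon/2$. The probability is at most $(1-\epsilon/2)^k\le\delta/4$.

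Suppose none of these events occurs. By (i) and (ii), any released first needle has cost at most $\epsilon$. By (iii), any later released needle has a predecessor of cost at most $\eta$. Applying (10) to $f(t)=q(T_t(x_r))$ bounds its own cost by $K\eta+\epsilon/2=\epsilon$. By (iv), $\pi^*$ is released only if its cost is at most $\epsilon$.

Finally, for fixed $\epsilon,\delta$ and $M\ge M_0$, we have $K\propto M$ and $\kappa\ge2$. Hence $\log K\asymp\log M$ and $\log\kappa\asymp\log\log M$, and (9) gives the upper bound in (3). □

Singular policies can be avoided by convolving every needle with $\mathcal N(0,\varrho I)$. Inequality (10) still applies. The strict inequalities in (ii) and (iv) survive for small $\varrho$, since the convolution perturbs $\pi_0$ and $\pi^*$ arbitrarily little in total variation.

### 4.2 A lower bound for all procedures

The lower bound follows a scalar statistic $H$ of the decision variables. A safe procedure must sample most levels of $H$ before moving past them, and one batch explores only a short range of levels.

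**Lemma 1.** *Let $H$ be an extended-real function of $\xi$, and $\phi$ an extended-real function of policies that is finite at $\pi_0$ and $\pi^*$, both measurable. Suppose that $\pi_0$ and every policy $\pi$ the procedure may release satisfy*

*(i) $\pi(H>t)>\epsilon$ for all $t<\phi(\pi)$;*

*(ii) for independent $\xi_1,\dots,\xi_M\sim\pi$, the possibly empty interval $[\phi(\pi),\max_lH(\xi_l))$ has expected length at most $G$.*

*If the procedure is safe and arrives within $L$ iterations with probability at least $1/2$ on a collision-free system, then*

$$LG\ge(\tfrac12-\delta)\big(\phi(\pi^*)-\phi(\pi_0)\big).$$

*Proof.* Let $I_i$ be the interval in (ii) at iteration $i$, taken to be empty if that iteration is not executed. Fix $t\in[\phi(\pi_0),\phi(\pi^*))$.

If the procedure arrives in time, there is a first $i\le L$ with $\phi(\pi_i)>t$, and (i) gives $\pi_i(H>t)>\epsilon$. Either $E_{\{H>t\}}$ occurs, or some iteration $l<i$ had a rollout with $H>t$. In the latter case $t\in I_l$, because $\phi(\pi_l)\le t$. By (5),

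$$\tfrac12\le\delta+\sum_{l<L}\mathbb P(t\in I_l).$$

Integrate over $t$, and apply (ii) conditionally on the past. □

**Proposition 3.** *For $\epsilon,\delta\le0.01$ and $M\ge8$, the lower bound in (3) holds with a universal constant.*

*Proof.* Since $L^*\ge1$, it suffices to treat the other two terms separately.

*The term in $W$.* Put $\beta_j=\sigma_j^2+\mu_j^2-1$ and

$$Q(\xi)=\sum_j\Big(\mu_j\xi_j+\frac{\beta_j}2(\xi_j^2-1)\Big),\qquad V^2=\|\mu\|^2+\tfrac12\|\beta\|^2.$$

From $|\sigma_j-1|\le|\beta_j|+\mu_j^2$ we get $1+W\le(V+2)^2$. We may assume $V\ge2$, since otherwise $W$ is bounded. Then $\log(1+W)\le4\log V$.

Let $r(\pi)=(\mathbb E_\pi Q^2)^{1/2}$. Direct calculation gives $r(\pi_0)=V$ and $r(\pi^*)\ge\mathbb E_{\pi^*}Q=V^2$. Take $H=\log|Q|$ and $\phi=\log(r/4)$, so that $\phi(\pi^*)-\phi(\pi_0)\ge\log V$.

Under any Gaussian measure, a polynomial of degree at most two satisfies $\|Q\|_p\le(p-1)\|Q\|_2$ for $p\ge2$ [15, Ch. 5]. If $r=0$, conditions (i) and (ii) are trivial. Otherwise, $p=4$ and the Paley–Zygmund inequality give

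$$\pi(|Q|>r/4)\ge(15/16)^2/81>0.01,$$

which is (i). Taking $p=\log M$ gives

$$\mathbb E\max_l|Q(\xi_l)|\le M^{1/p}\|Q\|_p\le e\,r\log M.$$

By Jensen's inequality, (ii) holds with $G=\log(1+4e\log M)$. Lemma 1 yields

$$L^*\ge\frac{0.49\log(1+W)}{4\log(1+4e\log M)}.$$

*The term in $\sigma$.* Suppose $\sigma=\sigma_j<1$. Let $X=\xi_j-\mu_j$, and now set $r(\pi)=(\mathbb E_\pi X^2)^{1/2}$. Take $H=-\log|X|$ and $\phi=-\log(2r)$, so that $\phi(\pi^*)-\phi(\pi_0)\ge\log(1/\sigma)$. Again $r=0$ is trivial. Otherwise Markov's inequality gives $\pi(|X|<2r)\ge3/4$, which is (i).

Write $X\sim\mathcal N(m,s^2)$, so $r^2=m^2+s^2$. On $[-r/4,r/4]$ its density is at most $1/r$. This is immediate if $s\ge r/2$. If $s<r/2$, the interval lies at distance more than $r/2$ from $m$, and a Gaussian density at distance $y$ from its mean is at most $1/(y\sqrt{2\pi e})$.

It follows that $\pi(|X|\le\theta r)\le4\theta$ for all $\theta>0$. The length in (ii) therefore exceeds $y$ with probability at most $8Me^{-y}$, and we may take $G=1+\log(8M)$. Lemma 1 yields

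$$L^*\ge\frac{0.49\log(1/\sigma)}{1+\log(8M)}.\qquad\square$$

Propositions 2 and 3 together establish (3).

### 4.3 Policies with diagonal covariance

Implementations such as [5] use diagonal covariances to save computation. This choice removes the exponential gain, whatever certificate or randomization is used.

**Proposition 4.** *Suppose $\pi_0$, $\pi^*$ and all released policies have diagonal covariance in one fixed basis. Let $\lambda_j$ be the total variation distance between the $j$th marginals of $\pi_0$ and $\pi^*$. A safe procedure that arrives within $L$ iterations with probability at least $1/2$ on a collision-free system has*

$$L\ge\frac{0.49\,\|\lambda\|}{1+\sqrt{\log(2M)/2}}.$$

*For the example of §3 this is $\Omega(\sqrt{d/\log(2M)})$.*

*Proof.* Assume $\lambda\ne0$. Choose sets $A_j\subset\mathbb R$ with $\pi^*(\xi_j\in A_j)-\pi_0(\xi_j\in A_j)=\lambda_j$, and take

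$$H(\xi)=\|\lambda\|^{-1}\sum_j\lambda_j\mathbf 1\{\xi_j\in A_j\},\qquad\phi(\pi)=\mathbb E_\pi H-1.$$

By Hoeffding's lemma, $H$ is sub-Gaussian with variance proxy $1/4$ under every product measure. Chebyshev's inequality gives (i), and the sub-Gaussian maximal inequality gives (ii) with $G=1+\sqrt{\log(2M)/2}$. Since $\phi(\pi^*)-\phi(\pi_0)=\|\lambda\|$, Lemma 1 applies. □

## 5 Application to Bounded Performance Costs

The schedule of §4.1 halts at the first collision, and its needles extend well beyond both endpoints. We now give a schedule that tolerates a nonzero cost and needs acceptable behavior only along a specified route.

Let $S=\mathrm{diag}(\min\{1,\sigma_j^2\})$. The *route* has three legs, each indexed by $u\in[0,1]$:

$$\mathcal N(0,S+u(I-S)),\qquad\mathcal N(u\mu,S),\qquad\mathcal N(\mu,S+u(\Sigma-S)).$$

The first leg is traversed with $u$ decreasing and the others with $u$ increasing. Thus the policy contracts, translates and expands. Set $\Lambda=2+\log((1+W)/\sigma)$.

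**Proposition 5.** *Let $0<\Delta\le\epsilon\le1$ and $0<\delta<1$. There is a constant $C=C(\Delta,\delta)$ such that, for $M\ge C\log\Lambda$, some procedure has the following properties:*

*(a) it uses at most $C\Lambda\log\Lambda$ iterations and releases only nonsingular Gaussians;*

*(b) it is safe for every system with $0\le J\le1$;*

*(c) it arrives with probability at least $1-\delta$ whenever every policy on the route has $\mathcal J\le\epsilon-\Delta$.*

*Proof.* Put $\zeta=\Delta/7$, and let $\theta\in(0,\zeta]$ be chosen below. Each leg has the form $\rho_u=\mathcal N(u\mu,S)$, defined for all real $u$, or $\rho_u=\mathcal N(m,S+u\Gamma)$ with diagonal $\Gamma\succeq0$, defined for $u\ge0$. We have $S\succeq\sigma^2I$ and $\|\Gamma\|_F\le W(2+W)$. Using (4) and $|\sqrt x-1|\le|x-1|$,

$$\mathrm{TV}(\rho_u,\rho_{u'})\le R|u-u'|,\qquad R=2(1+W)^2/\sigma^2.\tag{11}$$

*A short chain of mixtures.* Let $Z\sim\mathcal N(0,1)$. Set $Y=Z$ on the translation leg and $Y=Z^2$ on the covariance legs. For $0<u<1$ define

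$$c_u=\theta\min\{u,1-u\},\qquad U_u=u+c_uY,\qquad\bar\rho_u=\mathbb E\,\rho_{U_u}.$$

Since $\mathbb E|Y|\le1$, Markov's inequality gives

$$\mathbb P(U_u\notin[0,1])\le\theta\le\zeta.\tag{12}$$

Both choices of $Y$ have densities, and translation and dilation are continuous in $L^1$. Hence there is $\omega=\omega(\zeta)\in(0,1)$ such that the laws of $Y$ and $y+(1+y')Y$ are within $\zeta$ in total variation whenever $|y|,|y'|\le\omega$. Because $|c_{u'}-c_u|\le\theta|u'-u|$, it follows that

$$|u'-u|\le\omega c_u\quad\Longrightarrow\quad\mathrm{TV}(\bar\rho_u,\bar\rho_{u'})\le\zeta.$$

Let $u_0=\zeta/(2R)$. By (11), $\bar\rho_{u_0}$ is within $\zeta$ of $\rho_0$, and $\bar\rho_{1-u_0}$ is within $\zeta$ of $\rho_1$.

Take as grid the points $u_0(1+\omega\theta)^n$, $n\ge0$, that lie below $1/2$, the point $1/2$, and their reflections about $1/2$. List the leg endpoints and the grid mixtures in the order of travel. This gives a chain from $\pi_0$ to $\pi^*$ with $L\le C_1(\Delta)\Lambda/\theta$ steps, each of total variation at most $\zeta$.

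*Replacing mixtures by Gaussians.* On the translation leg $\bar\rho_u$ is already Gaussian. On each covariance leg, draw $x\sim\mathcal N(0,I)$, put $w=\Gamma^{1/2}x$, and replace $\bar\rho_u$ by

$$\tilde\rho_u=\mathcal N\big(m,\ S+u\Gamma+c_uww^T\big).\tag{13}$$

This is the law of $\xi+\sqrt{c_u}\,Zw$ with $\xi\sim\rho_u$ independent of $Z$. Averaging over $w$ with $Z$ fixed gives $\rho_{u+c_uZ^2}$. Hence $\mathbb E_x\mathcal J(\tilde\rho_u)=\mathcal J(\bar\rho_u)$.

Moreover, $c_u\Gamma\preceq\theta(S+u\Gamma)$. For fixed $Z$, changing $x$ to $x'$ therefore shifts the mean by at most $\sqrt\theta\,|Z|\,\|x-x'\|$ in standardized units. By (4), $\mathcal J(\tilde\rho_u)$ is a $2\sqrt\theta$-Lipschitz function of $x$.

An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\zeta$ with probability at most $2e^{-\zeta^2/(2\ell^2)}$ [16, Thm. 5.6]. Thus, except with probability $2Le^{-\zeta^2/(8\theta)}$,

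$$|\mathcal J(\tilde\rho_u)-\mathcal J(\bar\rho_u)|\le\zeta\quad\text{at every grid point.}\tag{14}$$

Choose $1/\theta=C_2\log\Lambda$. For $C_2=C_2(\Delta,\delta)$ large enough, $\theta\le\zeta$ and the exceptional probability is at most $\delta/2$ for all $\Lambda\ge2$. This also gives (a).

*The release rule.* Follow the resulting list of Gaussians. Release the next one if the mean cost of the current batch is at most $\epsilon-4\zeta$, and halt otherwise. For large $C$ we have $M\ge\log(4L/\delta)/(2\zeta^2)$. By Hoeffding's inequality, all batch means are then within $\zeta$ of the corresponding costs, except with probability $\delta/2$.

Assume this event and (14). Consecutive policies differ in cost by at most $3\zeta$. Each released policy therefore has cost at most $(\epsilon-4\zeta)+\zeta+3\zeta=\epsilon$, which proves (b).

Under the route condition, (12) and (14) bound every batch mean by $\epsilon-\Delta+3\zeta=\epsilon-4\zeta$. The procedure then does not halt before arriving, which proves (c). □

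For the example of §3, the policies (13) are isotropic apart from one random rank-one term. For fixed $\Delta$ and $\delta$, and under the route condition, they halve the covariance in $O(\log d\,\log\log d)$ iterations of $O(\log\log d)$ rollouts each.

Collision-free systems satisfy the route condition. So for $\epsilon,\delta\le0.01$ and $M\ge8$, Proposition 3 shows that any procedure with properties (b) and (c) needs $\Omega(\Lambda/\log M)$ iterations.

## 6 Conclusion

For fixed small $\epsilon$ and $\delta$ and batch sizes above a constant, we determined the iteration complexity of safely reaching a Gaussian target on collision-free systems. It grows logarithmically with the distance to the target and with the contraction required. Halving a covariance at this rate needs both a random schedule and non-diagonal covariances, and it cannot be certified step by step with (2).

Our constants are conservative, and the schedules have not been tested experimentally. The optimal dependence on $\epsilon$ and $\delta$ remains open, as does the need for the factor $\log\Lambda$ in Proposition 5.

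## References

[1] M. Kobilarov. Sample complexity bounds for iterative stochastic policy optimization. *NIPS*, 2015.

[2] P. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

[3] M. Sheckells, G. Garimella, and M. Kobilarov. Robust policy search with applications to safe vehicle navigation. *ICRA*, 2017.

[4] A. M. Metelli, M. Papini, F. Faccio, and M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.

[5] A. Polevoy, M. Kobilarov, and J. Moore. Probably approximately correct nonlinear model predictive control (PAC-NMPC). *IEEE Robotics and Automation Letters*, 2023.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[7] D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, and S. Stanton. Conformal policy control. *ICML*, 2026.

[8] A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

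[9] Y. Kook and S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884, 2026.

[10] R. Grosse, C. Maddison, and R. Salakhutdinov. Annealing between distributions by averaging moments. *NIPS*, 2013.

[11] S. Syed, V. Romaniello, T. Campbell, and A. Bouchard-Côté. Parallel tempering on optimized paths. *ICML*, 2021.

[12] R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.

[13] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

[14] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[15] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
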